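\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ball}[1]{\mathbb{B}_{#1}(0)}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A gradient-norm proof of near-linear convergence\\of adaptive gradient descent under fourth-order growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy~\cite{DD} proved that a gradient method switching between constant and Polyak stepsizes has a local nearly-linear rate on smooth convex functions with fourth-order growth. Their proof follows the iterates separately along the range and the null space of the Hessian. We prove the same theorem in about a page, by showing that every Polyak step contracts the distance to the minimizer and every constant step contracts the norm of the gradient. The key estimate is one application of the gradient inequality for convex functions. A short supplementary argument shows that the theorem also holds without convexity.
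\end{abstract}

\section{Introduction}

Davis, Drusvyatskiy, and Jiang~\cite{DDJ} discovered that occasional Polyak steps give gradient descent a nearly-linear local rate at minimizers where the objective $f$ grows only quartically. Their analysis takes place near a curved manifold of slow growth, the \emph{ravine}. For convex $f$ with a unique minimizer, Davis and Drusvyatskiy~\cite{DD} gave a simpler method and a proof that avoids the ravine. With the minimizer at the origin and $f(0)=0$, their method takes a Polyak step if the ratio $R(x):=f(x)/\norm{\nabla f(x)}^{4/3}$ is at least a threshold $\tau$, and a gradient step with fixed stepsize $\eta$ otherwise.

The test on $R$ makes each Polyak step contract $\norm{x}$, so the difficulty lies in the gradient steps. Let $P$ and $Q$ be the orthogonal projections onto the range and the null space of $H:=\nabla^2f(0)$. The proof in~\cite{DD} shows that certain third derivatives vanish, derives three Taylor estimates for the gradient, and proves that $\norm{P\nabla f}^2$ contracts. It then bounds the size of $Px$ after a block of gradient steps and the drift of $Qx$ during the block. Finally, it distinguishes two cases according to the initial size of $Qx$.

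In this note, we monitor the norm of the \emph{whole} gradient. The function $f(v,u)=\frac12v^2+u^4$ shows why this helps. If $R$ is small at $x=(v,u)$, then the gradient $(v,4u^3)$ is much longer than $\norm{x}^3$. It is therefore dominated by its first coordinate, which a gradient step multiplies by $1-\eta$. In general, we show that each step $x\mapsto x^+$ satisfies $\norm{x^+}\le\norm{x}$ and, for constants $c,c'>0$,
\begin{align*}
R(x)\ge\tau&\quad\Longrightarrow\quad \norm{x^+}^2\le(1-c)\norm{x}^2,\\
R(x)<\tau&\quad\Longrightarrow\quad \norm{\nabla f(x^+)}^2\le(1-c'\eta)\norm{\nabla f(x)}^2.
\end{align*}
Outside the ball of radius $\varepsilon$, the gradient has norm $\Omega(\varepsilon^3)$. Until that ball is reached, the method can thus take only $O(\eta^{-1}\log(1/\varepsilon))$ gradient steps in a row, and only logarithmically many Polyak steps in all. The theorem follows by multiplying the two counts.

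For the second implication, a fixed fraction of $\nabla f(x)$ must lie in the range of $H$. Convexity gives this directly. If the gradient were long and nearly parallel to the null space, the tangent plane at $x$ would rise above the graph of $f$ over the null space, where $f$ is only quartic. The resulting proof never decomposes the iterates, and it needs no third-order expansions of the gradient, no drift estimate, and no cases within a block.

The proof occupies Sections~\ref{sec:local} and~\ref{sec:proof}. Section~\ref{sec:nonconvex} is a supplement, not needed for the main theorem, in which the same two contractions are used to remove the convexity assumption.

\paragraph{Related work.}
The algorithm and Theorem~\ref{thm:main} are due to~\cite{DD}, which contains the simplest earlier proof that we know. We keep its treatment of the Polyak step (Step~1 below), which rests on Polyak's classical estimate~\cite{Polyak69,HazanKakade19}. The observation that a small ratio $R$ forces $P\nabla f$ to be comparable to $\nabla f$ is also from~\cite{DD}, where it is the Claim in Step~2. Our contribution is to prove that observation by a tangent-plane comparison, and to replace the analysis of blocks by contraction of the full gradient.

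Writing a gradient step in terms of an averaged Hessian is a textbook device~\cite[Chapter~1]{Polyak87}. It is also known that short gradient steps on a smooth convex function do not increase the gradient norm; see, for example,~\cite[Theorem~3]{BSZ25}. Step~2 below is a strict version of this fact. The ravine analysis of~\cite{DDJ}, recently applied to Gaussian mixtures in~\cite{WCF26}, also covers nonisolated minimizers under a constant-rank condition. We do not treat that setting.

\section{Setup, algorithm, and main theorem}

We work under the hypotheses of~\cite{DD}. Balls are closed, and matrices carry the operator norm.

\begin{assumption}[Fourth-order growth]\label{ass:main}
The function $f:\R^d\to\R$ is $C^4$ near the origin, $f(0)=0$, $\nabla f(0)=0$, and the following hold.
\begin{enumerate}[label=\textnormal{(A\arabic*)}, leftmargin=2.8em]
\item\label{ass:quartic} For some $m_0,\rho_0>0$, we have $f(x)\ge m_0\norm{x}^4$ on $\ball{\rho_0}$.
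\item The matrix $H:=\nabla^2f(0)$ is neither invertible nor zero.
\end{enumerate}
\end{assumption}

Let $\mathsf Q$ be the null space of $H$, let $Q$ be the orthogonal projection onto it, and put $P:=I-Q$. Write $\mu$ for the smallest positive eigenvalue of $H$ and set $L:=2\norm{H}$. Since $H$ is positive semidefinite, we have $\ip{Hw}{w}\ge\mu\norm{Pw}^2$ for all $w$. Recall that
\[
R(x):=\frac{f(x)}{\norm{\nabla f(x)}^{4/3}}.
\]

\begin{algorithm}[ht]
\caption{Adaptive GD--Polyak~\cite{DD}}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$ and parameters $\eta,\tau>0$
\For{$k=0,1,2,\dots$}
  \State $g_k\gets\nabla f(x_k)$; \textbf{stop} if $g_k=0$
  \If{$R(x_k)\ge\tau$}
    \State $x_{k+1}\gets x_k-f(x_k)\,g_k/\norm{g_k}^2$ \Comment{Polyak step}
  \Else
    \State $x_{k+1}\gets x_k-\eta g_k$ \Comment{gradient step}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm stops, we regard the sequence of iterates as constant from then on.

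\begin{theorem}[Local convergence]\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass:main} and be convex near the origin. There are $\rho,\eta_0,\tau_\star>0$ with the following property. If Algorithm~\ref{alg:main} is run from $x_0\in\ball{\rho}$ with $\eta\in(0,\eta_0]$ and $\tau=\tau_\star$, then $x_k\to0$. Moreover, for each $\varepsilon\in(0,\norm{x_0}]$, the number of function and gradient evaluations needed to enter $\ball{\varepsilon}$ is
\[
\cO\!\left(\eta^{-1}\log\frac1\varepsilon\,\left\lceil\log\frac{\norm{x_0}}{\varepsilon}\right\rceil\right).
\]
The implied constant depends only on $m_0,\rho,\tau_\star$, and not on $d$.
\end{theorem}

\begin{remark}[Form of the bound]
The ceiling is not displayed in~\cite{DD} but is implicit there. Without it, the bound would tend to zero as $\varepsilon\uparrow\norm{x_0}$, although at least one step is needed. For $\varepsilon\le\norm{x_0}/2$, it changes the bound by a factor of at most two. Our proof gives the explicit count~\eqref{eq:count}, with $\eta_0=1/(2\norm{H})$.
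\end{remark}

\section{Local estimates}\label{sec:local}

We need two estimates. The first says that $f$ is at most quartic on the null space.

\begin{lemma}[Quartic upper bound]\label{lem:flat}
Under Assumption~\ref{ass:main}, there is $M>0$ such that $f(u)\le M\norm{u}^4$ for all sufficiently small $u\in\mathsf Q$.
\end{lemma}

\begin{proof}
We have $f(-u)\ge0$, and the odd terms cancel in the Taylor expansion of $f(u)+f(-u)$. Hence $f(u)\le f(u)+f(-u)=\ip{Hu}{u}+O(\norm{u}^4)=O(\norm{u}^4)$.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:main}, and fix its constants:
\[
\eta_0:=1/L,\qquad \tau_\star:=m_0\,(32M)^{-4/3},\qquad 0<\rho\le\min\{\rho_0,\ m_0/L,\ \mu,\ 1/e\}.
\]
We take $\rho$ so small that, on $\ball{2\rho}$, the function $f$ is convex and $C^4$, Lemma~\ref{lem:flat} applies, and $\norm{\nabla^2f-H}\le\mu/8$. In particular, $0\preceq\nabla^2f\preceq LI$ on this ball.

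The second estimate says that whenever the algorithm takes a gradient step, the gradient makes an angle of at least $30^\circ$ with the null space.

\begin{lemma}[Angle estimate]\label{lem:angle}
Let $x\in\ball{\rho}$ and $g:=\nabla f(x)\neq0$. If $R(x)<\tau_\star$, then $\norm{Pg}\ge\frac12\norm{g}$.
\end{lemma}

\begin{proof}
Put $r:=\norm{x}>0$. From $m_0r^4\le f(x)<\tau_\star\norm{g}^{4/3}$ we get $32Mr^3<\norm{g}$. The point $u:=2r\,Qg/\norm{g}$ lies in $\mathsf Q$ and has norm at most $2r$. By Cauchy--Schwarz, convexity, and Lemma~\ref{lem:flat},
\[
2r\frac{\norm{Qg}^2}{\norm{g}}-r\norm{g}
\;\le\;\ip{g}{u-x}
\;\le\; f(u)-f(x)
\;\le\;16Mr^4
\;\le\;\tfrac12r\norm{g}.
\]
Thus $\norm{Qg}^2\le\frac34\norm{g}^2$, that is, $\norm{Pg}^2\ge\frac14\norm{g}^2$.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in\ball{\rho}$ be nonzero and put $g:=\nabla f(x)$. Convexity and~\ref{ass:quartic} give $\ip{g}{x}\ge f(x)\ge m_0\norm{x}^4$. Therefore
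\begin{equation}\label{eq:size}
m_0\norm{x}^3\le\norm{g}\le L\rho\le m_0.
\end{equation}
In particular, the algorithm does not stop at $x$. Let $x^+$ be the next iterate.

\smallskip
\noindent\emph{Step 1: a Polyak step contracts the distance.}
Suppose $R(x)\ge\tau_\star$, and set $c:=\tau_\star^{3/2}\sqrt{m_0}$. Expanding the square and using $\ip{g}{x}\ge f(x)$ gives
\begin{equation}\label{eq:polyak}
\norm{x^+}^2\le\norm{x}^2-\frac{f(x)^2}{\norm{g}^2}
=\norm{x}^2-R(x)^{3/2}\sqrt{f(x)}
\le(1-c)\norm{x}^2.
\end{equation}

\smallskip
\noindent\emph{Step 2: a gradient step contracts the gradient.}
Suppose $R(x)<\tau_\star$, so that $x^+=x-\eta g$. If $A$ is the average of $\nabla^2f$ over a segment in $\ball{\rho}$, then $\norm{A-H}\le\mu/8$ and $0\preceq I-\eta A\preceq I$. For the average $A_0$ over $[0,x]$, the fundamental theorem of calculus gives $g=A_0x$. Hence $x^+=(I-\eta A_0)x$ and $\norm{x^+}\le\norm{x}$. For the average $A_1$ over $[x,x^+]$, it gives $\nabla f(x^+)=(I-\eta A_1)g$. Using $(I-\eta A_1)^2\preceq I-\eta A_1$ and then Lemma~\ref{lem:angle}, we obtain
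\begin{equation}\label{eq:gradient}
\norm{\nabla f(x^+)}^2
\le\norm{g}^2-\eta\ip{A_1g}{g}
\le\norm{g}^2-\eta\mu\norm{Pg}^2+\frac{\eta\mu}{8}\norm{g}^2
\le\Bigl(1-\frac{\eta\mu}{8}\Bigr)\norm{g}^2.
\end{equation}

\smallskip
\noindent\emph{Step 3: counting the steps.}
By Steps 1 and 2, $\norm{x_k}$ is nonincreasing, so all iterates lie in $\ball{\rho}$. Suppose that $x_0,\dots,x_{K-1}$ lie outside $\ball{\varepsilon}$, and consider the $K-1$ steps that join them.

If $J$ of these are Polyak steps, then~\eqref{eq:polyak} gives $\varepsilon^2\le e^{-cJ}\norm{x_0}^2$. If $n$ consecutive ones are gradient steps, then~\eqref{eq:gradient} gives $\varepsilon^6\le e^{-n\eta\mu/8}$, because the gradient norms lie in $[m_0\varepsilon^3,m_0]$ by~\eqref{eq:size}. The Polyak steps cut the $K$ iterates into $J+1$ groups, each joined by consecutive gradient steps. Hence
\begin{equation}\label{eq:count}
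K\le\left(1+\frac2c\log\frac{\norm{x_0}}{\varepsilon}\right)\left(1+\frac{48}{\eta\mu}\log\frac1\varepsilon\right).
\end{equation}
This bounds the index of the first iterate in $\ball{\varepsilon}$, and each iteration costs one evaluation of $f$ and one of $\nabla f$. Since $\eta\mu\le1$ and $\varepsilon\le\rho\le\min\{\mu,1/e\}$, the second factor is at most $49(\eta\rho)^{-1}\log(1/\varepsilon)$. The stated bound follows for $\varepsilon<\norm{x_0}$, and no step is needed for $\varepsilon=\norm{x_0}$. As $\varepsilon$ is arbitrary and $\norm{x_k}$ is nonincreasing, $x_k\to0$.
\end{proof}

\section{Removing convexity}\label{sec:nonconvex}

The block-scheduled method of~\cite{DDJ} does not need convexity, and the experiments in~\cite{DD} suggest that Algorithm~\ref{alg:main} does not need it either. We confirm this here. A gradient step may now increase the distance slightly, but the contraction of the gradient pays for the increase.

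\begin{theorem}[Nonconvex case]
The conclusion of Theorem~\ref{thm:main} holds under Assumption~\ref{ass:main} alone.
\end{theorem}

\begin{proof}
We keep $\eta_0=1/L$ and choose $\tau_\star$ and $\rho$ anew. Write $r:=\norm{x}>0$, $v:=Px$, $g:=\nabla f(x)$, and $T:=\nabla^3f(0)$. All estimates below are for small $r$, uniformly in $\eta\in(0,\eta_0]$.

Lemma~\ref{lem:flat} and~\ref{ass:quartic} force $T[u,u,u]=0$ for all $u\in\mathsf Q$, and then $QT[u,u]=0$ by polarization. Taylor's theorem therefore gives $Pg=Hv+O(r^2)$, $Qg=O(r\norm{v}+r^3)$, and $f(x)=O(\norm{v}^2+r^2\norm{v}+r^4)$. Solving the first relation for $v$ and substituting into the other two yields
\begin{equation}\label{eq:taylor}
v=O(\norm{g}+r^2),\qquad Qg=O(r\norm{g}+r^3),\qquad f(x)=O(\norm{g}^2+r^4).
\end{equation}

\smallskip
\noindent\emph{Gradient steps.}
Suppose $f(x)<\tau_\star\norm{g}^{4/3}$, so that $r^3\le(\tau_\star/m_0)^{3/4}\norm{g}$. Fix $\tau_\star$ so small that this implies $\norm{g}\ge m_0r^3$ and, by~\eqref{eq:taylor}, $\norm{Pg}\ge\frac12\norm{g}$. Then $\norm{(I-\eta H)g}^2\le(1-\eta\mu/4)\norm{g}^2$. Since $\norm{x^+}\le2r$, the averaged Hessians $A_0$ and $A_1$ of Step~2 both equal $H+O(r)$. Consequently,
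\begin{equation}\label{eq:nonconvex}
\norm{x^+}\le\bigl(1+O(\eta r)\bigr)\norm{x},\qquad
\norm{\nabla f(x^+)}\le\Bigl(1-\frac{\eta\mu}{8}+O(\eta r)\Bigr)\norm{g}\le\Bigl(1-\frac{\eta\mu}{16}\Bigr)\norm{g}.
\end{equation}
As $r=O(\norm{g}^{1/3})$, the step multiplies $\norm{x}$ by at most $\exp(O(\eta\norm{g}^{1/3}))$. It also lowers $\norm{\nabla f}^{1/3}$ by at least $\frac{\eta\mu}{48}\norm{g}^{1/3}$. For a sufficiently large constant $C$, it therefore does not increase
\[
V(x):=\norm{x}\exp\bigl(C\norm{\nabla f(x)}^{1/3}\bigr)=(1+o(1))\norm{x}.
\]

\smallskip
\noindent\emph{Polyak steps.}
Suppose $f(x)\ge\tau_\star\norm{g}^{4/3}$. We verify the relation $\ip{g}{x}\approx4f(x)$, called quartic aiming in~\cite{DD}. Since $\norm{g}^2\le o(1)\norm{g}^{4/3}$, the last estimate in~\eqref{eq:taylor} gives $g=O(r^3)$, and the first then gives $v=O(r^2)$. Expanding $T[x-v,x-v,x-v]=0$ shows that $T[x,x,x]=3T[x,x,v]+O(r^5)$. The quartic terms cancel in the Taylor expansion of $4f(x)-\ip{g}{x}$, which leaves
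\[
4f(x)-\ip{g}{x}
=\ip{Hx}{x}+\tfrac16T[x,x,x]+o(r^4)
=\ip{Hx+\tfrac12T[x,x]}{v}+o(r^4).
\]
The right side is $o(r^4)$, because $Hx+\frac12T[x,x]=g+O(r^3)=O(r^3)$. By~\ref{ass:quartic}, we conclude that $\ip{g}{x}\ge f(x)$. Thus $\norm{g}\ge m_0r^3$ in this case too, and~\eqref{eq:polyak} holds. It follows that $V(x^+)^2\le(1-c/2)V(x)^2$.

\smallskip
\noindent\emph{Counting the steps.}
Choose $\rho\le\min\{\mu,1/e\}$ so that the estimates above hold on $\ball{2\rho}$, together with $\norm{g}\le m_0$ and $V(x)\le2\norm{x}$. By induction, $\norm{x_k}\le V(x_k)\le V(x_0)\le2\rho$. Now repeat Step~3. The bound on $J$ becomes $\varepsilon^2\le4e^{-cJ/2}\norm{x_0}^2$, and the bound on $n$ is unchanged by~\eqref{eq:nonconvex}. This gives the stated complexity. Since $V(x_k)$ is nonincreasing and comparable to $\norm{x_k}$, it also gives $x_k\to0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DD}
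D.~Davis and D.~Drusvyatskiy.
A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity.
arXiv:2604.13393, 2026.

\bibitem{DDJ}
D.~Davis, D.~Drusvyatskiy, and L.~Jiang.
Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth.
\emph{Math. Program.}, 2025. doi:10.1007/s10107-025-02290-5.

\bibitem{Polyak69}
B.~T. Polyak.
Minimization of unsmooth functionals.
\emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.

\bibitem{HazanKakade19}
E.~Hazan and S.~Kakade.
Revisiting the Polyak step size.
arXiv:1905.00313, 2019.

\bibitem{Polyak87}
B.~T. Polyak.
\emph{Introduction to Optimization}.
Optimization Software, Inc., New York, 1987.

\bibitem{BSZ25}
G.~Barzilai, O.~Shamir, and M.~Zamani.
Are convex optimization curves convex?
arXiv:2503.10138, 2025.

\bibitem{WCF26}
J.~Wang, V.~Charisopoulos, and M.~Fazel.
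Local linear convergence of gradient methods for overparameterized Gaussian mixtures.
arXiv:2605.30936, 2026.

\end{thebibliography}

\end{document}
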